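# Minimal segment sizes for detecting dependence of binary traits on trees

Claude

*Autonomous unpublished manuscript*

**A tree with $n$ leaves is cut into connected segments of at least $m$ leaves each. The leaves carry independent binary responses whose success probability is constant on each segment and varies by at least a fixed amount $\delta$ overall. How large must $m$ be for this dependence to be detectable, if the number of segments is unrestricted? On a line, logarithmic size is enough. Here, we show that the critical size for the worst binary tree has exact order $(n^9\log n)^{1/23}$. For a random Yule (coalescent) tree, it is $n^{7/24+o(1)}$. If unequal probabilities must differ by at least $\delta$, while segments may share a value, the two exponents become $1/3$ and $1/4$. The lower bounds hold for all tests and are matched by explicit ones.**

minimax testing | tree segmentation | lower bounds | coalescent trees

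Behr, Ansari, Munk, and Holmes (1) introduced treeSeg to decide whether responses on the leaves of a given tree depend on that tree. The method orders the leaves and then applies multiscale change-point inference (2). Its guarantees assume a minimal scale, which may shrink as the sample grows. As in change-point theory, this scale is a length along the leaf ordering. For a fixed effect size, a run of length $C\log n$ can be found by scanning intervals (2, 3).

A segment of a tree, however, is a clade with some subclades removed. It can contain many leaves and still break into short runs in every ordering. Its natural size is its number of leaves. We ask how far the guarantees in ref. 1 can be extended when size is measured in this way.

The closest earlier results concern Gaussian signals with $k$ discontinuities on a graph. On trees of bounded degree, Sharpnack, Krishnamurthy, and Singh (4) detect a squared signal norm of order $k\log^2 n$, and Fan and Guan (5) reduce this to $k\log n$. In our setting, $k$ can be of order $n/m$ and the squared norm of order $m$, so bounds of this type need $m$ above $\sqrt n$. The lower bound in ref. 4 uses scattered single vertices, which a minimal segment size excludes. Yu, Madrid Padilla, and Rinaldo (6) do impose a minimal size, but they study recovery of partitions whose parts may be disconnected. The lower bound in ref. 1 concerns localization on trees that are equivalent to a line.

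Here, we determine the critical segment size for binary responses. The lower bounds use the classical second moment method for structured alternatives (7–9). The upper bounds use quadratic statistics (9) and depth-first orderings (1, 10). The new ingredients are constructions in which many weak segments mask one strong segment, and a matching bound on how much masking a tree permits.

> **Significance**
>
> Methods that segment a phylogeny or a dendrogram often borrow their theory from time series, where very short segments can be detected. For binary traits with an unrestricted number of segments, we show that trees behave differently. A segment with a large effect and polynomially many samples can be invisible to every test, even on a standard random genealogy. We identify the power of the sample size at which detection becomes possible.

## Results

Table 1 summarizes Theorems 1 to 3 (*Methods*). Asymptotically above the listed size, some test has vanishing error probabilities. Below it, no test improves on guessing uniformly over the signals.

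**Table 1. Critical number of leaves per segment, for fixed $\delta$**

| Condition on the success probabilities | Worst binary tree | Yule tree |
|---|---|---|
| Largest and smallest differ by at least $\delta$ | $(n^9\log n)^{1/23}$ | $n^{7/24+o(1)}$ |
| In addition, any two unequal values differ by at least $\delta$ | $n^{1/3+o(1)}$ | $n^{1/4+o(1)}$ |

We first explain the exponents informally.

**Scattered Segments.** Let $N=n/m$. A tree can have about $N$ pendant leaves, each the sibling of a clade of size $m$, arranged so that any $m$ of them can form a segment. A random choice raises the expected number of successes among the pendant leaves by $\delta m$, against noise of order $\sqrt N$. The segment is hidden if $m\ll\sqrt N$, that is, if $m\ll n^{1/3}$. A Yule tree has only about $n/m^2$ such leaves, which gives $n^{1/4}$.

**Masking by Weak Segments.** The excess can be canceled by other segments that lower the probabilities of many pendant leaves by $a\approx m/N$. Each of these needs $m$ leaves of its own, which must be hidden in turn. If each covers $h$ pendant leaves, our construction has a $\chi^2$ divergence governed by

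$$Na^4\left(h+\frac{m^2}{h^2\log n}\right).$$

The first term reflects imperfect cancellation, and the second reflects the additional leaves. For the best $h$, the expression is small exactly when $m^{23}\ll n^9\log n$. On Yule trees, a hierarchical construction cancels the excess exactly and gives the exponent $7/24$.

**Matching Tests.** A first statistic shows that few segments have a nonnegligible effect, unless the signal is already detectable. Since segments are nested and cannot interlace, a few intervals of the leaf ordering then separate these segments from one another. A second statistic detects the resulting interval sums.

## Discussion

The results do not contradict the theorems of ref. 1, which are stated for a fixed relative scale. The power guarantee there also assumes both that different segments have different probabilities and that different probabilities are $\delta$-separated. Together, these conditions allow at most $1+1/\delta$ segments, so every segment contains a run of length proportional to its size. Table 1 shows that neither condition alone gives a logarithmic guarantee. Its first row remains valid under the first condition, and its second row imposes the second.

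Our statements are asymptotic, and the hard signals have many active nodes. The tests use $m$ and $\delta$. The masking constructions rely on the fact that a mixture of Bernoulli laws is Bernoulli, and we make no claim for other response types. Only Theorem 1 determines the logarithmic factor.

## Methods

**Model Assumptions.** Let $T$ be a known rooted binary tree with $n$ leaves. We observe independent $Y_i\sim\mathrm{Bern}(p_i)$ at the leaves. Fix $\delta\in(0,1/2)$.

Choose a set of nonroot nodes, called *active*, and delete the edge above each. The leaf sets of the resulting components are the *segments*. The segmentation is *admissible* if every segment has at least $m$ leaves.

**Model 1.** The class $\mathcal P(T,m)$ consists of all $p\in[0,1]^n$ that are constant on the segments of some admissible segmentation and satisfy $\max_i p_i-\min_i p_i\ge\delta$. The *separated* subclass $\mathcal P^{\rm sep}(T,m)$ also requires $|p_i-p_j|\ge\delta$ whenever $p_i\ne p_j$.

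The minimax risk of testing for dependence is

$$R(T,m)=\inf_\phi\Big\{\sup_{p\text{ constant}}\mathbf E_p\phi+\sup_{p\in\mathcal P(T,m)}\mathbf E_p(1-\phi)\Big\},$$

where $\phi$ ranges over all tests and an empty supremum is zero. Define $R^{\rm sep}$ in the same way from $\mathcal P^{\rm sep}$. Both risks are nonincreasing in $m$.

In the Yule tree $T_n$, each clade with $s\ge2$ leaves splits independently, and the size of its left child is uniform on $\{1,\dots,s-1\}$. This is also the shape distribution of Kingman's coalescent (11).

**Detection Thresholds.** All limits are taken as $n\to\infty$.

**Theorem 1.** *Let $m_n=(n^9\log n)^{1/23}$. The maximum of $R(T,m)$ over binary trees with $n$ leaves tends to $0$ if $m/m_n\to\infty$ and to $1$ if $m/m_n\to0$.*

**Theorem 2.** *Let $m=\lceil n^\gamma\rceil$ with fixed $\gamma\in(0,1)$. Then $R(T_n,m)$ tends in probability to $0$ if $\gamma>7/24$ and to $1$ if $\gamma<7/24$.*

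**Theorem 3.** *Let $m=\lceil n^\gamma\rceil$ with fixed $\gamma\in(0,1)$. Then $\max_T R^{\rm sep}(T,m)$ tends to $0$ if $\gamma>1/3$ and to $1$ if $\gamma<1/3$. Moreover, $R^{\rm sep}(T_n,m)$ tends in probability to $0$ if $\gamma>1/4$ and to $1$ if $\gamma<1/4$.*

Every lower bound compares $p\equiv1/2$ with a finite mixture of alternatives. In Theorems 1 and 2, an arbitrarily small perturbation makes the segment values of these alternatives pairwise distinct. Those theorems therefore also hold under the identifiability condition of ref. 1. Applying the lower bounds to the test $\mathbf 1\{\hat k>0\}$ gives the following.

**Corollary.** *Let $\hat k$ be any estimator of the number of active nodes with $\mathbf P(\hat k>0)\le\alpha+o(1)$ under $p\equiv1/2$. Below each threshold, on the trees of the corresponding lower bound, some signal in the class has $\mathbf P(\hat k=0)\ge1-\alpha-o(1)$.*

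## SI Appendix: Proofs

Put $N=n/m$ and $L=\lceil\log n\rceil$, and take $n$ large. Implied constants may depend on $\delta$ and $\gamma$, but not on the tree or the signal. By monotonicity, we may move $m$ closer to the threshold under consideration.

The size of a node is the number of leaves in its clade. A node is *heavy* if its size is at least $m$ and *light* otherwise. In an admissible segmentation, all active nodes are heavy. We list the leaves in depth-first order, smaller child first, so every clade is an interval.

### A. Two testing lemmas

Let $f=p-\bar p\mathbf 1$, where a bar denotes the average over all leaves, and write $f(I)=\sum_{i\in I}f_i$. For $p\in\mathcal P(T,m)$, fix an admissible segmentation on whose segments $p$ is constant. Segment $j$ has $m_j$ leaves, on which $f=a_j$. It is *strong* if $|a_j|\ge\delta/2$. At least one segment is strong.

A test *detects* a set of signals if its error probabilities tend to zero uniformly over that set and over constant $p$. We combine a fixed number of tests by rejecting when any of them rejects.

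**Lemma 1.** *Let $K$ be positive semidefinite, with operator norm $\|K\|=O(1)$ and Frobenius norm $\|K\|_F=O(\sigma)$, where $\sigma\ge1$. Let $t\to\infty$, and put*

$$Q=\sum_{i\ne j}K_{ij}(Y_i-\bar Y)(Y_j-\bar Y),\qquad q=\sum_{i\ne j}K_{ij}f_if_j.$$

*The test $Q>t\sigma$ detects the signals with $q\ge2t\sigma$ and $f^\top Kf=O(q+\sigma^2)$. The last condition is automatic if $\operatorname{tr}K=O(\sigma^2)$.*

*Proof.* Let $K^\circ$ be $K$ with its diagonal set to zero, $\xi=Y-p$, and $\eta=\xi-\bar\xi\mathbf 1$. Then

$$Q-q=2f^\top K^\circ\eta+\xi^\top K^\circ\xi-2\bar\xi\,\mathbf 1^\top K^\circ\xi+\bar\xi^2\,\mathbf 1^\top K^\circ\mathbf 1.$$

The $\xi_i$ are independent and centered, with variances at most $1/4$, and $|f_i|\le1$. The first term therefore has mean absolute value at most $\|K^\circ f\|\le(\|K\|f^\top Kf)^{1/2}+\|K\|_F$. The second has second moment at most $\|K\|_F^2/8$. Each of the last two has mean absolute value at most $\|K\|_F$, because $\mathbf E\bar\xi^2\le1/(4n)$ and $\|K^\circ\mathbf 1\|\le\sqrt n\|K\|_F$.

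Markov's inequality gives level $O(1/t)$ and type II error $O((\sqrt q+\sigma)/q)=o(1)$. Finally, $f^\top Kf\le q+\operatorname{tr}K$. ∎

We often take $K$ to be a sum of projections $\Pi_I=\mathbf 1_I\mathbf 1_I^\top/|I|$. If $I$ lies in segment $j$, then $\Pi_I$ contributes $a_j^2(|I|-1)\ge0$ to $q$.

Now let $Z$ be a known set of at most $M\le n$ leaves, called *markers*, of which $d_j$ lie in segment $j$. Call the segment *thin* if $d_j>m_j/8$ and *thick* otherwise. Thin segments have at most $8M$ leaves in total, so there are at most $8M/m$ of them. Put

$$a_*=\frac{\delta m}{64M}.$$

**Lemma 2.** *Suppose that $m\to\infty$.*

*(i) Let $1\le r\le M$ be an integer with $rL^3=o(m)$ and $M^2r=o(m^4)$. Some test detects all signals that have a strong thin segment and at most $r$ segments with $|a_j|\ge a_*$.*

*(ii) If $M=o(m^2)$ and $M=O(N)$, some test detects all separated signals whose strong segments are all thin.*

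*Proof.* A strong thin segment gives

$$\mu:=\sum_{i\in Z}|f_i|\ge\delta m/16=4a_*M.$$

Suppose that at most $r$ segments have $|a_j|\ge a_*$. The clades of their top nodes are intervals, whose endpoints divide $Z$ into at most $2r+1$ intervals $J$. A leaf with $|f_i|\ge a_*$ belongs to the segment of the smallest of these clades that contains it. Within one $J$, all such leaves thus belong to the same segment. Hence

$$\sum_J|f(J)|\ge\mu-2a_*M\ge\mu/2.\tag{1}$$

(i) Choose $D=2^S$ with $M/r\le D<2M/r$. For $0\le s\le S$, let $\mathcal I_s$ divide $Z$ into consecutive cells of $D2^{-s}$ markers, the last possibly shorter. These partitions are nested, and $|\mathcal I_s|\le r2^s$. Set

$$K=\frac1D\sum_{s=0}^S(s+1)^2\sum_{I\in\mathcal I_s}\mathbf 1_I\mathbf 1_I^\top.$$

Then $\|K\|\le\sum_s(s+1)^22^{-s}=O(1)$ and $\|K\|_F\le\sum_s(s+1)^22^{-s}\sqrt{r2^s}=O(\sqrt r)$.

Decompose each $J$ into maximal cells. At most $r$ cells of level $0$ are used in total. At most $4r$ cells of any other level are used, since the parent of each straddles one of at most $2r$ boundaries. By Eq. **1** and the Cauchy–Schwarz inequality,

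$$\frac{\mu^2}{4}\le\Big(\sum_s\frac{4r}{(s+1)^2}\Big)D\,f^\top Kf\le14M\,f^\top Kf.$$

The diagonal part of $f^\top Kf$ is at most $\mu(S+1)^3/D=O(\mu rL^3/M)=o(\mu^2/M)$. Therefore $q\ge f^\top Kf/2\ge\mu^2/(112M)$, and $q/\sqrt r\to\infty$ uniformly. Lemma 1 applies with $\sigma=\sqrt r$ and slowly growing $t$.

(ii) By separation, all segments that are not strong share one value of $f$. They cover at least $n-8M\ge n/2$ leaves. Since $\sum_i f_i=0$, this value has modulus at most $16M/n$, which is $o(a_*)$ because $M^2=o(nm)$.

Let $r$ now be the number of strong segments. Then $\mu\ge r\delta m/16$, and Eq. **1** gives an interval $J$ of markers with $|f(J)|\ge\delta m/96$. By Kolmogorov's inequality, the maximum of $|\sum_{i\in J}(\xi_i-\bar\xi)|$ over all marker intervals is $O_{\mathbf P}(\sqrt M)=o_{\mathbf P}(m)$. It suffices to reject if $|\sum_{i\in J}(Y_i-\bar Y)|>\delta m/200$ for some marker interval. ∎

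### B. Upper bounds for arbitrary trees

Let $V=\sqrt{N\log n}$ and $W=\sum_{j\text{ thick}}a_j^2$.

**Lemma 3.** *Suppose that $\sqrt N=o(m)$ and $t\to\infty$. Every tree has a set of at most $M=6N$ markers for which some test detects all signals with $mW\ge32tV$.*

*Proof.* At most $N$ heavy nodes have no heavy child, since their clades are disjoint. Delete the two edges below every node with two heavy children. The heavy nodes then form at most $2N$ descending paths. Attach each leaf to its nearest heavy ancestor. The leaves attached to one path form an interval, ordered from the top of the path downward. Cut these intervals into a total of at most $3N$ *blocks* of at most $m$ leaves. The markers are the first and last leaves of the blocks.

A block meets at most two segments. Indeed, if it met three, the middle one would lie between two cuts on the path. It would then be contained in the block and have fewer than $m$ leaves. Thus each nonempty intersection of a segment with a block, called a *piece*, is an initial or a final part of the block. Segment $j$ has at most $d_j$ pieces. It is the second of two segments in at most one block, namely where it begins on the path containing its top node.

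In each block, take the cells at positions $\{2^i,\dots,2^{i+1}-1\}$, $i\ge1$, that fit inside the block. Take also their mirror images, counted from the other end. Let $K$ be the sum of $\Pi_I$ over both families. Each family consists of disjoint cells, so $\|K\|\le2$, $\operatorname{tr}K=O(V^2)$, and $\|K\|_F=O(V)$.

A piece of length $\ell\ge3$ contains a cell of length at least $\ell/4$. The cells inside any piece of length $\ell$ therefore contribute at least $a_j^2(\ell/4-1)$ to $q$. A thick segment contributes at least $a_j^2(m_j/4-d_j)\ge ma_j^2/8$.

At most two cells per block meet two segments. Suppose that such a cell has $\ell$ leaves with value $a$, followed by $\ell'$ leaves with value $a'$. Its contribution is

$$\frac{(a(\ell-1)+a'\ell')^2+a^2(\ell-1)+2aa'\ell'-a'^2\ell'}{\ell+\ell'}\ge-3|a'|.$$

There are at most $N$ segments, so

$$q\ge\frac{mW}{8}-6\sum_j|a_j|\ge\frac{mW}{8}-6\sqrt{NW}-\frac{48M}{m}.$$

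If $mW\ge32tV$, the last two terms are $o(mW)$, because $N/(mV)\to0$. Then $q\ge mW/16\ge2tV$, and Lemma 1 applies with $\sigma=V$. ∎

*Upper bound in Theorem 1.* We may assume that $m=tm_n$ with $t\to\infty$ and $t=n^{o(1)}$. Then $m^{14}=t^{23}N^9\log n$ and $m=N^{9/14+o(1)}$. Signals not covered by Lemma 3 have $W<32tV/m=o(1)$, so their strong segments are thin. Their number of segments with $|a_j|\ge a_*$ is at most

$$r=\Big\lceil\frac{32tV}{ma_*^2}+\frac{8M}{m}\Big\rceil\asymp\frac{tVN^2}{m^3}=N^{8/14+o(1)}.$$

Thus $r\le M$, $rL^3=o(m)$, and $M^2r/m^4=O(t^{-21/2})$. Lemma 2(i) detects these signals. ∎

*Upper bound in Theorem 3, arbitrary trees.* If $\gamma>1/3$, take $t=L$. Then $tV=o(m)$ and $M=o(m^2)$. Lemma 3 detects signals with a strong thick segment, and Lemma 2(ii) detects the others. ∎

### C. Lower bound in Theorem 1

We use the standard second moment bound (7–9). Let $p=\frac12\mathbf 1+u$ be random, and let $u'$ be an independent copy of $u$. The divergence of the resulting mixture from the law with $p\equiv1/2$ satisfies

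$$1+\chi^2=\mathbf E\prod_i(1+4u_iu_i'),\tag{2}$$

and the risk is at least $1-\frac12\sqrt{\chi^2}-\mathbf P(p\text{ is outside the class})$. Eq. **2** factorizes over independent parts of $u$.

We may assume that $m$ is a power of two, $m=n^{9/23+o(1)}$, and $m/m_n\to0$. Set

$$h=\Big\lceil\Big(\frac{m^2}{\log n}\Big)^{1/3}\Big\rceil,\qquad r=\Big\lfloor\frac{n-m}{h(3m+1)}\Big\rfloor,\qquad\theta=\frac{6m}{rh},\qquad a=\theta\delta.$$

Then $rh\asymp N$, $r\to\infty$, $\theta\to0$, and $a^2(h+m)=N^{-1/14+o(1)}$.

**The tree.** A *module* is built from any binary tree with $2h$ tips. Replace $h$ tips by nodes whose children are a single *pendant leaf* and a clade of size $m$. Replace the other $h$ tips by caterpillars with $2m$ leaves. Join $r$ modules and one clade containing the remaining leaves, of which there are at least $m$, by any binary tree.

**The signal.** In each module, draw a set $\Lambda$ as follows. Choose $i$ uniformly from $\{1,\dots,\kappa\}$, where $\kappa=\lfloor\frac12\log_2h\rfloor$. Choose $2^i$ distinct caterpillars uniformly, and take the top $m2^{-i}$ leaves of each. Thus $|\Lambda|=m$. Independently, give the module one of three equally likely states.

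1. Each pendant leaf independently joins a set called the *hub* with probability $\theta$. Hub leaves have $p=1/2+\delta$.
2. All pendant leaves and all leaves of $\Lambda$ have $p=1/2-a$.
3. All leaves of $\Lambda$ have $p=1/2+a$.

All other leaves have $p=1/2$. Different modules are independent.

**Admissibility.** Activate the root of the extra clade. In states 2 and 3, activate the module root. For every pendant leaf, activate its sibling if the leaf has $p\ne1/2$, and its parent otherwise. In every caterpillar, activate the top node of the part with $p=1/2$.

The segment of the tree root is then exactly the hub. The segment of an active module root contains $\Lambda$, and every other segment is a heavy clade. The hub size has mean $2m$ and variance at most $r(h\theta+h^2\theta^2)=6m+36m^2/r=o(m^2)$. Hence $p\in\mathcal P(T,m)$ with probability tending to one.

**The divergence.** Consider one module, with pendant leaves $Z$. Averaging over hub membership in state 1 makes the responses on $Z$ independent $\mathrm{Bern}(1/2+a)$. The mixture is therefore unchanged if $u$ is chosen uniformly from

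$$a\mathbf 1_Z,\qquad-a\mathbf 1_Z-a\mathbf 1_\Lambda,\qquad a\mathbf 1_\Lambda.$$

In particular, $\mathbf Eu=0$ and $|\langle u,u'\rangle|\le a^2(h+|\Lambda\cap\Lambda'|)=o(1)$.

Given the scales $i,i'$, the number of caterpillars chosen in both copies is hypergeometric with mean $2^{i+i'}/h\le1$. Its second moment is at most twice its mean. Each common caterpillar contributes $m2^{-\max(i,i')}$ common leaves. Thus

$$\mathbf E|\Lambda\cap\Lambda'|^2\le\frac{2m^2}{h}\,\mathbf E\,2^{-|i-i'|}\le\frac{6m^2}{h\kappa}=O(h^2).$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the factor of this module in Eq. **2** is at most $\mathbf Ee^{4\langle u,u'\rangle}\le1+O(a^4h^2)$. Over all modules,

$$\log(1+\chi^2)=O(ra^4h^2)=O\Big(\frac{m^4h}{N^3}\Big)=O\bigg(\Big(\frac{m^{23}}{n^9\log n}\Big)^{1/3}\bigg)\to0.$$

This completes the proof of Theorem 1. ∎

### D. Upper bounds for Yule trees

For integers $s>B\ge1$, let $e_s$ be the expected number of nodes of size greater than $B$ in $T_s$. The recursion $e_s=1+\frac2{s-1}\sum_{j=B+1}^{s-1}e_j$ gives, by induction, the standard formula

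$$e_s=\frac{2s}{B+1}-1.\tag{3}$$

Let $1/4<\gamma<5/16$. Call a maximal light clade an *atom*. Every segment is a union of atoms. A heavy node has a child of any prescribed size with probability at most $2/(m-1)$. By Eq. **3**, the expected number of atoms of that size is $O(n/m^2)$.

Put $M=Ln/m^2$, and use the atoms of size one as markers. For $b\in\{\delta/2,a_*\}$, let $\ell_b=L^2/b^2$. By Markov's inequality, with probability tending to one there are at most $M$ markers and at most $M\ell_b$ atoms of size at most $\ell_b$, for both values of $b$. Fix such a tree. For each $b$, we use two tests.

The first rejects if the average response in some atom larger than $\ell_b$ differs from $\bar Y$ by more than $b/2$. By Hoeffding's inequality, all the averages involved are within less than $b/4$ of their expectations, except with probability $O(ne^{-L^2/8})$. This detects signals for which a segment with $|a_j|\ge b$ contains such an atom.

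The second applies Lemma 1 with $t=L$, $\sigma=\sqrt{M\ell_b}$, and $K=\sum\Pi_I$, summed over the atoms of size at most $\ell_b$. For signals not covered by the first test, each thick segment with $|a_j|\ge b$ contributes at least $b^2(m_j-d_j)/2\ge b^2m/4$ to $q$. No contribution is negative.

It remains to treat signals whose number of thick segments with $|a_j|\ge b$ is less than

$$\frac{8L^2\sqrt M}{mb^3}.\tag{4}$$

For $b=\delta/2$, this is $o(1)$, since $\gamma>1/4$. All strong segments are therefore thin. Lemma 2(ii) now proves the Yule upper bound in Theorem 3.

For $b=a_*$, Eq. **4** bounds the number of all segments with $|a_j|\ge a_*$ by

$$r=\Big\lceil\frac{8L^2\sqrt M}{ma_*^3}+\frac{8M}{m}\Big\rceil=n^{7/2-11\gamma+o(1)}.$$

If $\gamma>7/24$, then $r\le M$, $rL^3=o(m)$, and $M^2r/m^4=n^{11/2-19\gamma+o(1)}\to0$. Lemma 2(i) proves the upper bound in Theorem 2. ∎

### E. The remaining lower bounds

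A node, and its clade, is *free* if every strict ancestor has two heavy children. If a free node has one heavy and one light child, the light clade is a *twig*. Free nodes and twigs of a free clade are also free nodes and twigs of the whole tree.

**Lemma 4.** *Let $v_1,\dots,v_s$ be free nonroot nodes with disjoint clades, where $s\ge0$. Let $A_j$ be a union of twigs below $v_j$, and let $A_0$ be a union of twigs outside all these clades. If all $|A_j|\ge m$, then $A_0,\dots,A_s$ are segments of an admissible segmentation.*

*Proof.* For $j\ge1$, let $U_j$ be the union of the paths from $v_j$ to the leaves of $A_j$. Let $U_0$ be the union of the paths from the root to the leaves of $A_0$ and to the parents of the $v_j$. These sets are connected and disjoint.

Consider a node outside their union whose parent is inside. The parent is either a strict ancestor of a free node or the parent of one of the twigs used. In both cases the node is heavy. Activate all such nodes and all $v_j$. The components are the $U_j$ and entire heavy clades. ∎

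**Lemma 5.** *Let $B$ be an integer with $Lm\le B\le s$. With probability $1-O(1/L)$, at least $s/(2B)$ of the maximal clades of size at most $B$ in $T_s$ are free and have size at least $B/L$. Given the splits above them, they are independent Yule trees.*

*Proof.* Expose the splits of all nodes larger than $B$. By Eq. **3**, at most $2s/B$ nodes are exposed on average. The unexposed clades partition the leaves and are conditionally independent Yule trees.

An exposed node of size $j$ has a light child with probability at most $2m/(j-1)$. In that case, discard all its leaves, at an average loss of at most $4m$. Also discard its children of size less than $B/L$, at an average loss of at most $\frac2{j-1}(B/L)^2\le2B/L^2$ leaves. The total expected loss is $O(s/L)$. By Markov's inequality, at least $s/2$ leaves survive with probability $1-O(1/L)$. They fill clades of the required kind. ∎

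Say that a property holds *from size $s$* if a Yule tree has it with probability $1-o(1)$, uniformly over sizes at least $s$. For $s\ge m$, Lemma 5 with $B=Ls$ gives the following.

**(∗)** If a property holds from size $s$, then containing $j$ disjoint free clades with that property holds from size $4jLs$.

Indeed, the lemma supplies $2j$ free clades of size at least $s$. By Markov's inequality, at least half of them have the property with probability $1-o(1)$.

*Lower bound in Theorem 2.* Assume $2/7<\gamma<7/24$, and fix a positive integer $\nu$ with $24\gamma-7+2/\nu<0$. Let $\beta$ be the largest integer with $64L^4m^3(4L\beta)^\nu\le n$. Put

$$h=\beta^\nu,\qquad a=\frac{\delta}{h-1},\qquad\ell=\Big\lfloor\frac1{8a^2}\Big\rfloor,\qquad k=\Big\lceil\frac m\ell\Big\rceil.$$

Then $h=n^{1-3\gamma+o(1)}$, $\ell\asymp h^2=o(m)$, and

$$k=n^{7\gamma-2+o(1)},\qquad k^2h/\ell=n^{17\gamma-5+o(1)}\to0.\tag{5}$$

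**Structure of the tree.** A *unit* is a free clade with one designated twig of size one, its pendant leaf, and $\ell$ designated *large twigs* with sizes in $[\ell,2\ell]$.

Being a unit holds from size $8L^3m^2$. To see this, apply Lemma 5 with $B=2Lm$. It gives $2L^2m$ free clades with sizes in $[2m,2Lm]$. Independently, the left child of each has size one with probability at least $1/(2Lm)$, and size in $[\ell,2\ell]$ with probability at least $\ell/(2Lm)$. In either case, the right child is heavy. The two expected counts are at least $L$ and $L\ell$, and Chebyshev's inequality proves the claim.

Call a unit a *group of level $0$*. A group of level $i+1$ is a free clade with $\beta$ designated disjoint groups of level $i$. Apply (∗) $\nu$ times with $j=\beta$ and once with $j=2m$. With probability tending to one, $T_n$ contains $2m$ disjoint groups of level $\nu$, which we call modules. Each has $h$ units. Fix such a tree.

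**The signal.** Each pendant leaf independently joins the hub with probability $1/h$ and then has $p=1/2+\delta$. All other pendant leaves have $p=1/2-a$.

In each module, select the maximal groups that contain no hub leaf. For a unit $g$, put $w_g=\beta^{-i}$ if it lies in a selected group of level $i$, and $w_g=0$ if it contains a hub leaf. Given the hub, choose each large twig of $g$ independently with probability $2kw_g/\ell$, which is at most one by Eq. **5**. Chosen twigs have $p=1/2-a$. All remaining leaves have $p=1/2$.

The hub size is binomial with mean $2m$. The number of chosen twigs in a selected group is binomial with mean $2k$, and is less than $k$ with probability at most $e^{-k/4}$. There are at most $n$ selected groups. Hence, with probability tending to one, the hub has at least $m$ leaves and every selected group has at least $k\ell\ge m$ leaves with $p=1/2-a$. Lemma 4 then gives $p\in\mathcal P(T_n,m)$.

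**The divergence.** Consider one module and two independent copies of the signal. Let $H,H'$ be their sets of hub units, and let $u_g,u_g'\in\{\delta,-a\}$ be the shifts at the pendant leaf of $g$. These shifts are independent, and they are centered by the choice of $a$. Thus

$$G=\prod_g(1+4u_gu_g')$$

is positive and satisfies, for all units $g,g'$,

$$\mathbf EG=1,\qquad\mathbf E[G\mathbf 1_{g\in H}]=\mathbf E[G\mathbf 1_{g\in H'}]=\frac1h,\qquad\mathbf E[G\mathbf 1_{g\in H}\mathbf 1_{g'\in H'}]\le\frac2{h^2}.\tag{6}$$

A large twig chosen in both copies contributes at most $(1+4a^2)^{2\ell}\le e$ to the product in Eq. **2**. Given $H,H'$, the expected contribution of all large twigs is therefore at most $e^y$, where

$$y=\frac{8k^2}{\ell}\sum_gw_gw_g'.$$

By Eq. **5**, $y=o(1)$ uniformly. The factor of the module in Eq. **2** is thus at most $1+2\mathbf E[Gy]$.

Let $\Gamma_i(g)$ be the set of units in the level-$i$ group containing $g$. The parent group of a selected group contains a hub leaf, so

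$$w_g\le\frac1h+\sum_{i=0}^{\nu-1}\beta^{-i}\,|H\cap\Gamma_{i+1}(g)|.$$

The right side has mean $(1+\nu\beta)/h$. Multiplying this bound by its counterpart for $w_g'$ and applying Eq. **6** term by term gives

$$\mathbf E[Gw_gw_g']\le\frac{2(1+\nu\beta)^2}{h^2}.$$

The $2m$ modules are independent, and $\beta^2\le n^{2/\nu}$. Therefore

$$\log(1+\chi^2)=O\Big(\frac{mk^2\beta^2}{\ell h}\Big)\le n^{24\gamma-7+2/\nu+o(1)}\to0.$$

This completes the proof of Theorem 2. ∎

*Lower bounds in Theorem 3.* Suppose that a tree has $M$ twigs of size one, with $m^2=o(M)$. Give each of them $p=1/2+\delta$ independently with probability $\theta=2m/M$, and put $p=1/2$ elsewhere. At least $m$ are chosen with probability tending to one. Lemma 4 with $s=0$ then gives $p\in\mathcal P^{\rm sep}(T,m)$. By Eq. **2**,

$$1+\chi^2=(1+4\theta^2\delta^2)^M\le e^{4m^2/M}\to1.$$

For $\gamma<1/3$, take $M=\lfloor(n-m)/(m+1)\rfloor$ nodes, each with a leaf and a clade of size $m$ as children. Join them and one clade of the remaining leaves by any binary tree.

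For Yule trees, the argument for units shows that containing a twig of size one holds from size $8L^3m^2$, with no restriction on $\gamma$. By (∗), we may take $M=\lfloor n/(32L^4m^2)\rfloor$ with probability tending to one. Then $m^2=o(M)$ whenever $\gamma<1/4$. ∎
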